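# Successive Sparsity Approximation Attains the Computational Limit under the Spherical Section Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta$ be the spherical section constant of a sensing matrix. Every $s$-sparse vector is recovered by $\ell_1$ minimization when $\Delta>4s$, whereas the sparsest solution is already unique when $\Delta>2s$. Successive concave sparsity approximation (SCSA) aims to improve on $\ell_1$ minimization, but its recovery guarantees concern global minimizers of nonconvex programs. In this paper, we determine exactly how much an efficient algorithm can gain. For every distribution $\nu$ of the nonzero magnitudes, we give a variational formula for a threshold $\Delta^\star(\nu)\in[1,4]$. When $\Delta/s$ is above it, iterative thresholding with a slowly decreasing scale recovers the signal in polynomial time, for every matrix. When $\Delta/s$ is below it, no polynomial-time algorithm does so, unless cliques of logarithmic size can be found in randomized polynomial time. The threshold is $4$ for constant magnitudes, $3$ for uniform amplitudes, and about $2.6$ for Gaussian amplitudes.

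## I. Introduction

Compressed sensing lets imaging, radar, and sampling systems trade measurements for computation. Nonconvex recovery methods often need fewer measurements than convex ones in experiments. It is much less clear which of these gains can be guaranteed within a polynomial running time.

The measurements are modeled as
$$b=A\tilde x+w,\tag{1}$$
where $A\in\mathbb R^{n\times m}$ has full row rank, $\tilde x$ has $s$ nonzero entries, and $w$ is noise. We measure the quality of $A$ by its spherical section constant [2], [3],
$$\Delta(A)=\inf_{h\in\operatorname{null}(A)\setminus\{0\}}\frac{\|h\|_1^2}{\|h\|^2}.\tag{2}$$
For $w=0$, $\ell_1$ minimization recovers $\tilde x$ if $\Delta(A)>4s$, and $\tilde x$ is the unique sparsest solution if $\Delta(A)>2s$.

Malek-Mohammadi, Koochakzadeh, Babaie-Zadeh, Jansson, and Rojas [1] proposed SCSA, which follows local minimizers of $\sum_i f(|x_i|/\sigma)$ for a concave $f$ while $\sigma$ decreases. Their guarantee of strict superiority over $\ell_1$ minimization [1, Prop. 4] uses (2) and applies to *global* minimizers. They left the analysis of the complete algorithm open. Two questions follow. How far below $4s$ does continuation work, and could another efficient method go further?

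### A. Contribution

We answer both questions for every distribution of magnitudes.

- We analyze the entire continuation process. For every approximating function of [1] and every signal whose nonzero magnitudes are not all equal, it succeeds at a value of $\Delta$ strictly below $4s$. Recovery is stable under noise.
- We find the exact threshold $\Delta^\star(\nu)$ for polynomial-time recovery, and show that continuation with suitable separable penalties attains it.
- For constant magnitudes, no polynomial-time algorithm improves on the constant $4$. Hence the factor of two separating $\ell_1$ from $\ell_0$ minimization cannot be reduced uniformly over signals.

The recovery results are unconditional. The lower bounds assume the worst-case hardness of logarithmic-size cliques (Hypothesis 1).

### B. Connections to Previous Work

Continuation goes back to graduated nonconvexity [4] and underlies the SL0 algorithm [5]. Reweighted $\ell_1$ minimization is studied in [6]. Complete nonconvex procedures are analyzed in [7]–[9] under restricted eigenvalue conditions, without a sharp threshold. Amplitude-dependent gains over $\ell_1$ minimization have been studied for Gaussian matrices [10]–[12] and for spatially coupled matrices [13]. In contrast, our guarantee holds for every matrix with a given constant (2).

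Sparse recovery is NP-hard in general [14]. Later lower bounds describe how errors or sparsity must grow with a condition number [15], [16]. Testing recovery conditions [17] and approximating hypercontractive norms [18] are also hard. To our knowledge, no sharp computational threshold under (2) was known.

We use several earlier ideas:

- The best nondecreasing penalty in our analysis is the minimax concave penalty [19], whose thresholding operator is firm shrinkage [20].
- Our duality lemma is a finite form of martingale transport duality [21]. Turning its optimizer into a hardness reduction is in the spirit of [22].
- The reduction uses the extremal vectors of the uncertainty principle [23] and the isolation lemma [24]. It is related to subspace agreement tests [25], [26] and to linear encodings of cliques [27]. The agreement statement we need is proved in full.

### C. Notations and Outline

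We write $\|\cdot\|$ for the $\ell_2$ norm, $A^\dagger$ for the pseudoinverse, and $a_+=\max(a,0)$. For $x\ne0$, $\nu_x$ is the empirical distribution of its nonzero magnitudes. The distance $d(\nu,\nu')$ is the supremum of $|\int\varphi\,d\nu-\int\varphi\,d\nu'|$ over $1$-Lipschitz functions $\varphi$ with values in $[0,1]$. Running times refer to the bit length of rational inputs.

Section II states the main result. Section III describes and analyzes the algorithms, and Section IV proves the main result. Section V evaluates the threshold, and Section VI concludes.

## II. Main Idea

### A. Motivation

The $\ell_1$ norm cannot exploit unequal magnitudes. Given any $s$-sparse $\tilde x$, let $\operatorname{null}(A)$ be spanned by the vector that equals $\operatorname{sign}(\tilde x_i)$ on the support and $s/(m-s)$ elsewhere. Then $\Delta(A)=4s(1-s/m)$, and $\tilde x$ is not the unique $\ell_1$ minimizer.

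A penalty with a scale $\sigma$ can do better. Entries far below $\sigma$ hardly matter, and entries far above $\sigma$ are hardly shrunk. We therefore charge each entry a cost depending on $|\tilde x_i|/\sigma$. While the total cost stays below $\Delta$, the iterates cannot leave the ball of radius $\sigma\sqrt\Delta/2$ around $\tilde x$. Decreasing $\sigma$ shrinks this ball to a point.

### B. Properties of the Penalty Functions

**Property 1.** A continuously differentiable $f:[0,\infty)\to\mathbb R$ is *admissible* if $f(0)=0$ and
$$\max(1-t,-1)\le f'(t)\le1\qquad(t\ge0).$$

The function $1-e^{-t}$ used in [1] is admissible. So is every function $\phi$ in the class of [1], after rescaling. Indeed, if $\phi'(0)=a$ and $\phi''\ge-c$, take $f(t)=ca^{-2}\phi(at/c)$.

Put $\partial f(z)=\{\operatorname{sign}(z)f'(|z|)\}$ for $z\neq0$, and $\partial f(0)=[-1,1]$. With $\Phi(d,\xi)=|d|+\xi d-d^2$, define the cost of an entry and of a vector by
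$$\psi_f(t)=4\sup_{z\in\mathbb R,\ \xi\in\partial f(z)}\Phi(t-z,\xi),\qquad \Psi_f(x)=\sup_{\sigma>0}\sum_i\psi_f(x_i/\sigma).\tag{3}$$

**Lemma 1.** *Let $f$ be admissible.*

*(a) The function $\psi_f$ is even and $8$-Lipschitz, $\psi_f(0)=0$, and $4t(2-t)_+\le\psi_f(t)\le4$ for $t\ge0$.*

*(b) For the minimax concave penalty $f_\star$, defined by $f_\star'(t)=(1-t)_+$, the cost is*
$$\psi_\star(t)=\begin{cases}4t(2-t),&0\le t\le1+\sqrt3/2,\\ 1,&t>1+\sqrt3/2.\end{cases}\tag{4}$$
*If $f$ is nondecreasing, then $\psi_f\ge\psi_\star$.*

*(c) Suppose that $0\le f'(t)<1$ for $t>0$ and that $f'(t)\to0$ as $t\to\infty$. Then $\Psi_f(x)<4\|x\|_0$ unless all nonzero entries of $x$ have the same magnitude.*

The proof is in Appendix A. Part (c) covers the class of [1], whose members are concave, analytic, and bounded on $[0,\infty)$.

### C. The Main Result

For a probability distribution $\nu$ on $(0,\infty)$, define
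$$\Theta(\nu,\sigma)=\inf_{f\text{ admissible}}\int\psi_f(t/\sigma)\,d\nu(t),\qquad \Delta^\star(\nu)=\max\Big\{1,\ \sup_{\sigma>0}\Theta(\nu,\sigma)\Big\}.\tag{5}$$

**Definition 1.** The problem $\operatorname{Rec}(\nu,\eta,D)$ is to compute $\tilde x$ from rational $A$ and $b=A\tilde x$, under the promise that
$$d(\nu_{\tilde x},\nu)\le\eta\quad\text{and}\quad\Delta(A)\ge D\|\tilde x\|_0 .$$
A randomized algorithm must succeed with probability at least $2/3$.

**Hypothesis 1.** No randomized algorithm decides whether a $g$-vertex graph has a $k$-clique in time polynomial in $g$ and $2^k$.

Such an algorithm would make $k$-clique fixed-parameter tractable with randomization. It would detect planted cliques of size $3\log_2 g$ in polynomial time. It would also solve 3-SAT with $N$ clauses in time $2^{O(\sqrt N)}$ (cf. [28]). Excluding any one of these consequences thus implies the hypothesis.

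**Theorem 1.** *Let $\nu$ be any probability distribution on $(0,\infty)$, and let $0<\varepsilon<1$.*

*(a) For some $\eta>0$, Algorithm 1 below, with finitely many admissible penalties depending on $\nu$ and $\varepsilon$, solves $\operatorname{Rec}(\nu,\eta,\Delta^\star(\nu)+\varepsilon)$ in deterministic polynomial time.*

*(b) Under Hypothesis 1, for every $\eta>0$, no randomized polynomial-time algorithm solves $\operatorname{Rec}(\nu,\eta,\Delta^\star(\nu)-\varepsilon)$.*

**Corollary 1.** *Under Hypothesis 1, for every $\varepsilon>0$, no randomized polynomial-time algorithm recovers all $s$-sparse vectors from all matrices with $\Delta(A)\ge(4-\varepsilon)s$. This holds even for vectors with entries in $\{0,1\}$.*

## III. Implementation of the Continuation Scheme

Throughout this section, $0<\Delta\le\min(\Delta(A),m)$ and $0<\gamma<1$.

### A. Optimization by Iterative Thresholding

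Given a solution $v_k$ of $Av=b$, a scale $\sigma_k$, and an admissible $f_k$, we threshold and then project:
$$\begin{aligned}z_k&\in\arg\min_z\Big\{\tfrac12\|z-v_k\|^2+\kappa\sigma_k^2\sum_if_k(|z_i|/\sigma_k)\Big\},\\ v_{k+1}&=z_k-A^\dagger(Az_k-b),\qquad \sigma_{k+1}=c\,\sigma_k.\end{aligned}\tag{6}$$
Orthonormalizing the rows of $A$ does not change (2). After this is done, (6) is the thresholding update of [1] with step size $1/2$ and $\lambda_\sigma=2\kappa\sigma^2$. Our schedule differs from theirs: we take one step per scale, and $c$ is close to $1$.

**Theorem 2.** *Let $0<\kappa\le\gamma\Delta/(8m)$ and $1-\kappa\gamma/2\le c\le1$. Let $x$ satisfy $Ax=b$ and $\|v_0-x\|\le\sigma_0\sqrt\Delta/2$. If*
$$\sum_i\psi_{f_k}(x_i/\sigma_k)\le(1-\gamma)\Delta\qquad(0\le k<K),\tag{7}$$
*then $\|v_k-x\|\le\sigma_k\sqrt\Delta/2$ for all $k\le K$.*

*Proof.* We use induction and rescale so that $\sigma_k=1$. Put $r=\sqrt\Delta/2$, $h=v_k-x$, and $e=z_k-x$. Optimality in (6) gives $h=e+\kappa\xi$ with $\xi_i\in\partial f_k(z_{k,i})$. By (3) and (7),
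$$\langle\xi,e\rangle\ge\|e\|_1-\|e\|^2-(1-\gamma)r^2 .$$
Since $h\in\operatorname{null}(A)$ and $\|\xi\|_\infty\le1$, we have $\|e\|_1\ge2r\|h\|-\kappa m$. Substituting both bounds into $\|h\|^2\ge\|e\|^2+2\kappa\langle\xi,e\rangle$ yields
$$(1-2\kappa)\|e\|^2\le\|h\|^2-4\kappa r\|h\|+2\kappa(1-\gamma)r^2+2\kappa^2m .$$
As $\|h\|\le r$ and $\kappa\le1/8$, the first two terms sum to at most $(1-4\kappa)r^2$. The last term is at most $\kappa\gamma r^2$. Hence $(1-2\kappa)\|e\|^2\le(1-2\kappa-\kappa\gamma)r^2$, and so
$$\|e\|\le(1-\kappa\gamma/2)\,r.\tag{8}$$
The projection in (6) does not increase the distance to $x$. ∎

In particular, with a fixed penalty $f$, slow continuation converges geometrically to $\tilde x$ whenever $\Delta(A)>\Psi_f(\tilde x)$. Together with Lemma 1(c), this gives the strict improvement over $\ell_1$ minimization.

### B. Optimization by Linear Programming

The linear programming instance of SCSA admits a similar analysis, with a rate that does not depend on the dimension. For $f_\star$, its update is
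$$v_{k+1}\in\arg\min_v\Big\{\sum_i(1-|v_{k,i}|/\sigma_k)_+|v_i|\ :\ Av=b\Big\},\qquad\sigma_{k+1}=c\,\sigma_k.\tag{9}$$
Let $\psi_{\rm LP}(t)$ equal $4|t|(2-|t|)$ for $|t|\le1+1/\sqrt2$, and $2$ otherwise.

**Proposition 1.** *Theorem 2 holds for (9), with $\psi_{\rm LP}$ in (7) and any $c\in[1-\gamma/2,1]$.*

*Proof.* Appendix A shows that, for all real $t,z,y$,
$$|y-t|-(1-|z|)_+(|y|-|t|)-\tfrac12(z-t)^2-\tfrac12(y-t)^2\le\tfrac14\psi_{\rm LP}(t).\tag{10}$$
Let $\sigma_k=1$ and $r=\sqrt\Delta/2$, and suppose that $\|v_{k+1}-x\|>cr$. Choose $y$ on the segment from $x$ to $v_{k+1}$ with $\|y-x\|=cr$. By convexity, its weighted $\ell_1$ norm is at most that of $x$. Summing (10) with $t=x_i$, $z=v_{k,i}$, and $y=y_i$ gives
$$2cr^2\le\|y-x\|_1\le\big(1-\gamma+\tfrac12+\tfrac12c^2\big)r^2 .$$
This means $\gamma\le(1-c)+(1-c)^2/2$, which contradicts $1-c\le\gamma/2$. ∎

### C. Initialization

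The initial condition in Theorem 2 holds for all large $\sigma_0$, and a sufficient value can be computed. Suppose $\|x\|_0=s\le(1-\gamma)\Delta$, and put $h=v_0-x$. Then
$$\sqrt\Delta\|h\|\le\|h\|_1\le\sqrt s\,\|h\|+\|v_0\|_1 .$$
Thus any $\sigma_0\ge4\|v_0\|_1/(\gamma\Delta)$ works.

### D. The Final Algorithm

> **Algorithm 1.**
> *Input:* $A$, $b$, $\gamma$, and a rule assigning an admissible penalty to each scale.
>
> 1. Set $v_0=A^\dagger b$, $\sigma_0=4\|v_0\|_1/\gamma$, $\kappa=\gamma/(8m)$, and $c=1-\kappa\gamma/4$.
> 2. Apply (6) until $\sigma_k$ reaches the desired accuracy.
> 3. For exact recovery, discard the negligible entries of $v_k$ and solve $Ax=b$ on the remaining support.

*Remark 1.* These parameters are valid for every $\Delta\ge1$, so $\Delta(A)$ need not be known. The slack between $c$ and (8) allows an error of norm $\kappa\gamma\sigma_k/8$ in each $z_k$. The iterates can therefore be rounded.

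*Remark 2.* Recovery is stable. In (1), let $\tilde x=x^0+x^1$ with $\Psi_f(x^0)\le(1-2\gamma)\Delta$, and let $E\ge\|x^1\|_1+\|A^\dagger w\|_1$ be positive. By Lemma 1(a), the vector $x=\tilde x+A^\dagger w$ satisfies (7) at every scale $\sigma\ge8E/(\gamma\Delta)$. Starting from a large enough $\sigma_0$ and stopping at the first scale below this value gives
$$\|v_K-\tilde x\|\le\frac{4E}{\gamma\sqrt\Delta}+\|A^\dagger w\| .$$

## IV. Theoretical Analysis

*Recovery above the threshold:* We prove Theorem 1(a). Write $\Delta^\star=\Delta^\star(\nu)$ and $s=\|\tilde x\|_0$. We may assume that $\operatorname{null}(A)\neq\{0\}$, so $\Delta(A)\le m$. We choose penalties in three ranges of $\sigma$.

For $\sigma\le\sigma_-$, we use $f_\star$ and the bound
$$\psi_\star(t/\sigma)\le1+3\min\{1,(3-t/\sigma_-)_+\}.$$
The $\nu$-integral of the right side is below $1+\varepsilon/4$ if $\sigma_-$ is small. For $\sigma\ge\sigma_+$, we use $f_\star$ and the bound $\psi_\star(t/\sigma)\le\min(4,8t/\sigma_+)$. Its integral is below $1$ if $\sigma_+$ is large.

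For each $\sigma\in[\sigma_-,\sigma_+]$, some admissible $f$ satisfies
$$\int\psi_f(t/\sigma)\,d\nu(t)<\Delta^\star+\varepsilon/4.$$
The value $\psi_f(t)\in[0,4]$ depends continuously on the restriction of $f'$ to $[0,t+2]$. We may therefore take $f'$ piecewise linear with finitely many pieces and rational data. The strict inequality persists near $\sigma$, so finitely many such penalties, used on intervals with rational endpoints, cover $[\sigma_-,\sigma_+]$.

All these integrands are bounded by $4$ and are $(8/\sigma_-)$-Lipschitz. If $\eta$ is small, replacing $\nu$ by $\nu_{\tilde x}$ adds at most $\varepsilon/4$ to each integral. Thus (7) holds at every scale, with $\Delta=(\Delta^\star+\varepsilon)s$ and any positive rational $\gamma\le\varepsilon/10$.

Since $s<\Delta(A)$, the columns on the support of $\tilde x$ are independent. By Cramer's rule, its nonzero magnitudes are at least $2^{-B}$, where $B$ is polynomial in the input length. After polynomially many steps, $\sigma_k\sqrt m<2^{-B}$. By Theorem 2, the entries of $v_k$ with magnitude above $2^{-B-1}$ then form the support of $\tilde x$. Remark 1 keeps the bit lengths polynomial. ∎

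*A dual description of the threshold:* A *martingale pair* is a pair $(X,Z)$ of finitely valued real random variables with $\mathbb E[X\mid Z]=Z$. Here $X$ represents a signal entry, and $Z$ represents an estimate that no entrywise rule can improve in mean square. If $X-Z$ is not identically zero, define
$$R(X,Z)=\frac{(\mathbb E|X-Z|)^2}{\mathbb P(X\ne0)\;\mathbb E(X-Z)^2}.\tag{11}$$
This is the ratio (2) for the estimation error, per nonzero entry of the signal. The *magnitude law* of the pair is the law of $|X|$ given $X\neq0$.

**Lemma 2.** *Let $\nu$ be finitely supported, and let $0<D<\Theta(\nu,\sigma)$ for some $\sigma$. There is a martingale pair with magnitude law $\nu$ and $R(X,Z)>D$.*

The proof is in Appendix B.

*Hardness below the threshold:* The next theorem turns every martingale pair into an obstruction for all efficient algorithms. It is proved in Appendices C and D.

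**Theorem 3.** *Let $(X,Z)$ be a martingale pair with magnitude law $\nu$. Under Hypothesis 1, for all $D<R(X,Z)$ and $\eta>0$, no randomized polynomial-time algorithm solves $\operatorname{Rec}(\nu,\eta,D)$. If $X\in\{0,1\}$, this holds even for signals with entries in $\{0,1\}$.*

To prove Theorem 1(b), first suppose that $\Delta^\star(\nu)>1$. Choose $\sigma$ with $\Theta(\nu,\sigma)>\Delta^\star(\nu)-\varepsilon$. By Lemma 1(a), $\Theta(\cdot,\sigma)$ is Lipschitz for $d$. The same inequality therefore holds for a finitely supported $\nu'$ within $\eta/2$ of $\nu$. Apply Lemma 2 and Theorem 3 to $\nu'$ and $\eta/2$.

If $\Delta^\star(\nu)=1$, let $Z>0$ have a finitely supported law close to $\nu$. Let $X=Z\pm a$, with an independent fair sign and a small $a>0$. Then $R(X,Z)=1$, and Theorem 3 applies again. ∎

For Corollary 1, let $X$ be Bernoulli with mean $p$, and let $Z=p$. Then $R(X,Z)=4(1-p)$, and we take $p$ small. ∎

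## V. Evaluation of the Threshold

Lemma 1 gives explicit bounds:
$$\sup_\sigma\int4\frac t\sigma\Big(2-\frac t\sigma\Big)_+d\nu(t)\ \le\ \Delta^\star(\nu)\ \le\ \sup_\sigma\int\psi_\star(t/\sigma)\,d\nu(t).\tag{12}$$
The upper bound is achieved with the single penalty $f_\star$, which needs no knowledge of $\nu$.

| Nonzero amplitudes | Threshold of $\ell_1$ minimization | $\Delta^\star(\nu)$ |
|---|---|---|
| Constant magnitude | $4$ | $4$ |
| Uniform on $[-1,1]$ | $4$ | $3$ |
| Gaussian | $4$ | between $2.59$ and $2.63$ |
| Log-uniform on $[1,T]$ | $4$ | between $1$ and $1+4.3/\ln T$ |

*Uniform amplitudes:* Put $a=1/\sigma$. For $a\le1+\sqrt3/2$, both integrals in (12) equal $4a-4a^2/3$, whose maximum is $3$ at $a=3/2$. Larger $a$ only averages in values at most $1$. The same calculation with $\psi_{\rm LP}$ shows that (9) is also optimal here.

*Gaussian amplitudes:* For a standard normal $G$, let $m_j(a)=\mathbb E[|G|^j;\,|G|\le a]$. The two bounds in (12) are the maxima over $a$ of
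$$4m_1(a)^2/m_2(a)\quad\text{and}\quad4m_1(a)^2/m_2(a)+\mathbb P(|G|>a).$$
Numerical evaluation gives about $2.591$ and $2.623$.

*Log-uniform amplitudes:* The upper bound follows from
$$\int_0^\infty(\psi_\star(t)-1)_+\frac{dt}t=4\sqrt3-2\ln(2+\sqrt3)<4.3 .$$

In the first three rows, $\Delta^\star>2$. Just below the threshold, the signal is still the unique sparsest solution, so the obstruction is purely computational.

## VI. Conclusion

Under the spherical section property, successive approximation of sparsity attains the threshold (5) for every distribution of magnitudes. Under Hypothesis 1, no polynomial-time method has a smaller threshold. The optimal penalties may depend on the distribution and need not be concave. A single concave penalty is already optimal for constant and uniform amplitudes, and nearly optimal for Gaussian amplitudes.

These thresholds concern the worst matrix with a given spherical section constant, so particular random ensembles may behave better. We leave open whether Hypothesis 1 can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

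## Appendix A: Proofs of Lemma 1 and of (10)

*(a)* For $|\xi|\le1$, the function $d\mapsto\Phi(d,\xi)_+$ is $2$-Lipschitz, is at most $1$, and vanishes for $|d|\ge2$. Taking $z=t$ shows that $\psi_f\ge0$, so only $|t-z|\le2$ matters in (3). This gives the Lipschitz and upper bounds. Taking $z=0$ and $\xi=1$ gives $\psi_f(t)\ge4t(2-t)$. At $t=0$, the expression in (3) is $|z|(1-f'(|z|)-|z|)\le0$. Evenness follows by changing signs.

*(b)* Let $t\ge0$. For $f_\star$, the value of $\Phi(t-z,\xi)$ is

- $(t-z)(2-t)$, if $0<z\le\min(1,t)$;
- $(z-t)t$, if $t<z\le1$;
- $-t(t-z)$, if $-1\le z<0$;
- $|t-z|-(t-z)^2$, if $|z|\ge1$.

At $z=0$, the largest value is $t(2-t)$. The first three cases give at most $t(2-t)_+$. The last has maximum $1/4$ if $t\ge1/2$, and $t(1-t)$ otherwise. This proves (4). If $f$ is nondecreasing and $t>1/2$, taking $z=t-1/2$ gives $\psi_f(t)\ge1$. Together with (a), this gives $\psi_f\ge\psi_\star$.

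*(c)* The supremum in (3) is attained. The value $4$ requires $|\xi|=1$ and $|t-z|=1$, hence $z=0$ and $|t|=1$. The sum in (3) tends to $\|x\|_0$ as $\sigma\to0$, and to $0$ as $\sigma\to\infty$. Its supremum can thus equal $4\|x\|_0$ only if all nonzero magnitudes equal one value of $\sigma$.

*Inequality (10):* By symmetry, let $t\ge0$. Replacing $z$ by $|z|$ can only increase the left side, so let $z\ge0$. If $z\ge1$, the left side is at most $\frac12-\frac12(1-t)_+^2$. If $z<1$, there are three cases.

- For $y\ge t$, it is at most $\frac12z^2-\frac12(z-t)^2\le\frac12t(2-t)$.
- For $0\le y\le t$, it equals $(2-t)(t-y)-\frac12(y-z)^2$.
- For $y<0$, it equals $t(2-t)-t|y|-\frac12(z-|y|)^2$.

Each of these quantities is at most $\psi_{\rm LP}(t)/4$. ∎

## Appendix B: Proof of Lemma 2

The ratio (11) is scale invariant, so let $\sigma=1$. Let $\tilde\nu$ be the symmetrization of $\nu$, with finite support $S$. Fix an integer $K\ge\max S+2$ and a mesh $\theta$ with $1/\theta\in\mathbb N$. Put $\mathcal Z=\{\pm\theta,\pm2\theta,\dots,\pm K\}$.

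Consider the game with payoff
$$\sum_{t\in S,\,z\in\mathcal Z}\pi(t,z)\,\Phi(t-z,\xi_z).$$
The maximizer chooses a nonnegative measure $\pi$ with first marginal $\tilde\nu$. The minimizer chooses numbers $\xi_z$ with
$$\max(1-|z|,-1)\le\xi_z\operatorname{sign}(z)\le1.$$
Both strategy sets are compact and convex, and the payoff is affine in each. By the minimax theorem, the game has a value $V$.

By symmetry and convexity, some optimal $\xi$ is odd. Let $f'$ interpolate linearly between $f'(0)=1$ and the values $\xi_z$ for $z>0$, and let it be constant beyond $K$. Then $f$ is admissible. For $|z|\le K$, each element of $\partial f(z)$ is within $\theta$ of a convex combination of values $\xi_{z'}$ with $|z'-z|\le2\theta$. Only $|t-z|\le2$ matters in (3), and $\Phi$ is locally Lipschitz and affine in $\xi$. Hence $\Theta(\nu,1)\le4V+O(\theta)$, with an absolute implied constant. Choose $\theta$ so small that $4V>D$.

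Now take an optimal $\pi$, and put $\beta_z=\sum_t\pi(t,z)(t-z)$. Then
$$V=\sum_{t,z}\pi(t,z)\big(|t-z|-(t-z)^2\big)+\sum_z\min_{\xi_z}\xi_z\beta_z.\tag{13}$$
We remove each nonzero bias $\beta_z$ in one of two ways.

- If $z\beta_z>0$ and $|z|\le2$, the minimum in (13) is $(1-|z|)|\beta_z|$. Add an atom of mass $|\beta_z|/|z|$ at $(0,z)$. This cancels the bias and adds exactly $(1-|z|)|\beta_z|$ to the first sum.
- Otherwise, the minimum is $-|\beta_z|$. Move $z$ to the mean of $t$ under $\pi(\cdot,z)$. The sum of absolute deviations falls by at most $|\beta_z|$, and the sum of squared deviations does not increase.

Normalizing the resulting measure gives a martingale pair with magnitude law $\nu$. Its difference $H=X-Z$ satisfies
$$\mathbb E|H|-\mathbb EH^2\ge V\,\mathbb P(X\ne0).$$
Since $a^2/b\ge4(a-b)$ for $b>0$, we obtain $R(X,Z)\ge4V>D$. ∎

## Appendix C: A Rigidity Lemma

We construct a linear system in which every solution with a small ratio (2) is close to a multiple of one hidden vector.

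Let $q\ge4$ be a power of two, let $\mathbb F=\mathbb F_q$, and fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. Put
$$\Omega=\mathbb F^{3\times2\ell},\qquad N=q^{3\ell},$$
so that $|\Omega|=N^2$. For a subspace $W\subseteq\mathbb F^{2\ell}$, let $W^3$ be the set of matrices in $\Omega$ whose rows lie in $W$.

Let $\mathcal B\subseteq\mathbb F^{2\ell}\times\mathbb F^{2\ell}$ be a set of *forbidden pairs*. Call an $\ell$-dimensional subspace $W$ *valid* if $W\times W$ avoids $\mathcal B$. Consider functions $u,u':\Omega\to\mathbb R$ satisfying
$$\begin{aligned}u(v)&=\frac1N\sum_{w\in\Omega}\chi(\operatorname{tr}vw^T)\,u'(w)&&\text{for all }v,\\ u'(Tw)&=u'(w)&&\text{for all }w\text{ and }T\in GL_3(\mathbb F),\\ u(v)&=0&&\text{if the first two rows of }v\text{ form a forbidden pair}.\end{aligned}\tag{14}$$
The first equation is an orthogonal Fourier transform, which is its own inverse. Hence $\|u\|=\|u'\|$, and $u$ is also $GL_3$-invariant. If $W$ is valid, the indicators of $W^3$ and $(W^\perp)^3$ satisfy (14).

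**Lemma 3.** *For every $\epsilon>0$ and all sufficiently large $q$, the following holds for all $\ell$ and $\mathcal B$. Suppose that $W_*$ is the only valid subspace, and let $u_*$ be the indicator of $W_*^3$. Every solution of (14) admits $c\in\mathbb R$ with*
$$\|u-cu_*\|\le\epsilon L\sqrt N,\qquad\text{where }L=(\|u\|_1+\|u'\|_1)/N.$$

*Proof.* Assume that $L>0$. For each $\ell$-dimensional $W$, put
$$c_W=\frac1N\sum_{w\in(W^\perp)^3}u'(w).$$
Take $c=c_{W_*}$, so $|c|\le L$. Subtract $c$ times the solution belonging to $W_*$, and divide by $2L$. Keeping the same notation, we now have
$$c_{W_*}=0,\qquad\|u\|_1,\|u'\|_1\le N .$$
The Fourier relation then gives $\|u\|_\infty,\|u'\|_\infty\le1$. It suffices to prove $\|u\|^2<2\delta N$, where $\delta=\epsilon^2/8$.

Define the measures $p=|u|/N$ and $p'=|u'|/N$. Both are $GL_3$-invariant, have total mass at most $1$, and give each point mass at most $1/N$. Write $v^\perp=\{w:vw^T=0\}$ and $\omega(v)=p'(v^\perp)$.

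*Step 1: Averaging over the group.* Let $T$ be uniform in $GL_3(\mathbb F)$, and let $C$ be a nonzero $3\times3$ matrix. At least half of all matrices are invertible, so the probability $a$ that $\operatorname{tr}CT=0$ is at most $2/q$. Averaging over nonzero multiples of $T$ gives
$$\mathbb E\chi(\operatorname{tr}CT)=a-\frac{1-a}{q-1}.$$
Thus every $GL_3$-invariant function $\varphi$ satisfies
$$\Big|\sum_w\chi(\operatorname{tr}vw^T)\varphi(w)-\sum_{w\in v^\perp}\varphi(w)\Big|\le\frac2q\|\varphi\|_1.\tag{15}$$
For $\varphi=p'$, Parseval's identity bounds the sum over $v$ of the squared character sums by $N^2\|p'\|^2\le N$. Consequently,
$$\big|\{v:\omega(v)\ge t\}\big|\le4N/t^2\qquad(t\ge4/q).\tag{16}$$

*Step 2: Every subspace has small mass.* Let $\dim W=\ell$. Fix the first two rows of $v$ in $W$, and draw the third uniformly from $W$. Every $w\in(W^\perp)^3$ lies in $v^\perp$. Every other $w$ does so with probability at most $1/q$. By (15),
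$$\mathbb E|u(v)-c_W|\le3/q.\tag{17}$$
If $W\ne W_*$, choose the first two rows to be a forbidden pair. Then $u(v)=0$, so $|c_W|\le3/q$. This bound also holds for $W_*$. Averaging (17) over the first two rows now gives
$$p(W^3)\le6/q\quad\text{for every $\ell$-dimensional }W.\tag{18}$$

*Step 3: Large energy gives a structured set.* Suppose that $\|u\|^2\ge2\delta N$. For large $q$, (15) implies $\sum_vp(v)\omega(v)\ge\delta$. By Cauchy–Schwarz,
$$\sum_{v_1,v_2}p(v_1)p(v_2)\,\omega(v_1+v_2)\ge\sum_wp'(w)\,p(w^\perp)^2\ge\delta^2.\tag{19}$$
If $v_1w^T\ne0$, at most one nonzero scalar $a$ satisfies $(v_1+av_2)w^T=0$. Since $p$ is invariant under nonzero scalars,
$$\sum_{v_1,v_2}p(v_1)p(v_2)\,p'\big((v_1+v_2)^\perp\setminus v_1^\perp\big)\le2/q.\tag{20}$$

Put $\theta=\delta^2/2$ and $\beta=8/(q\delta^2)$. By (19), (20), and Markov's inequality, the pairs satisfying both
$$\omega(v_1+v_2)\ge\theta\quad\text{and}\quad p'\big((v_1+v_2)^\perp\setminus v_1^\perp\big)\le\beta$$
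have mass at least $\delta^2/4$. By (16), their sums take at most $4N/\theta^2$ values. Group them by their sum $z$ and use $p(z-v_1)\le1/N$. We obtain a $z$ with $\omega(z)\ge\theta$ such that
$$\mathcal X=\{v:p'(z^\perp\setminus v^\perp)\le\beta\}\quad\text{has}\quad p(\mathcal X)\ge\delta':=\delta^6/64 .$$
In particular, $|\mathcal X|\ge\delta'N$. The set $\mathcal X$ contains $0$ and is closed under left multiplication by all $3\times3$ matrices.

*Step 4: The structured set lies in one subspace.* Let $\mathcal X_j$ be the set of sums of $j$ elements of $\mathcal X$. Every $v\in\mathcal X_j$ has $\omega(v)\ge\theta-j\beta$. Put $J=\lceil16/(\theta^2\delta')\rceil$. For large $q$, we have $(3J+1)\beta\le\theta/2$, and (16) gives
$$|\mathcal X_{3J+1}|\le16N/\theta^2.\tag{21}$$

Suppose that $\mathcal X_{3J}$ is not the whole additive group generated by $\mathcal X$. Its Cayley graph then has points $g_0,\dots,g_J$ at distances $0,3,\dots,3J$ from the origin. The sets $g_j+\mathcal X$ are disjoint subsets of $\mathcal X_{3J+1}$. Their total size is at least $(J+1)\delta'N$, which contradicts (21).

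Thus $\mathcal X_{3J}$ is an additive group closed under left multiplication by all $3\times3$ matrices. Such a group equals $W^3$, where $W$ is the subspace formed by its first rows. For $q^3>16/\theta^2$, (21) forces $\dim W\le\ell$. Enlarging $W$ to dimension $\ell$ gives $p(W^3)\ge\delta'$. This contradicts (18) when $q>6/\delta'$.

All conditions on $q$ depend only on $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: Fixing the constants.* Label the values of $Z$. Perturb the label probabilities and the conditional probabilities of $X$ to dyadic rationals, and the nonzero values of $X$ to nonzero rationals. Redefine $Z$ as the conditional mean of $X$ given the label. By continuity, we can retain $R(X,Z)>D$ and keep the magnitude law within $\eta/2$ of $\nu$. Values that are already rational need not change.

Put $p_0=\mathbb P(X\ne0)$, $a_1=\mathbb E|X-Z|$, and $a_2=\mathbb E(X-Z)^2$. Choose a dyadic $\tau>0$ and then $\epsilon>0$ so that
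$$\frac{a_1^2}{(p_0+\tau)(a_2+\tau)}\ge D,\qquad\frac\tau{p_0}\le\frac\eta2,\qquad\epsilon(a_1+\sqrt{a_2})\le\frac\tau2.\tag{22}$$

Take $q$ large enough for Lemma 3 and for all the dyadic denominators. There is then a function $\zeta:\mathbb F\times\mathbb F\to\mathbb Q$ such that, for uniform $(j,t)$, the pair $(\zeta(j,t),\bar\zeta(j))$ has the law of $(X,Z)$. Here $\bar\zeta(j)$ is the mean of $\zeta(j,\cdot)$. All these choices are independent of the input graph.

*Step 2: Encoding a clique as a unique subspace.* The isolation lemma [24] states the following. If the elements of an $r$-element set receive independent uniform weights in $\{1,\dots,2r\}$, then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

Given a $g$-vertex graph and $k\ge2$, assign such weights to the pairs consisting of a position in $\{1,\dots,k\}$ and a vertex. For each target $S\le2k^2g$, form a constraint system with $k$ variables. Variable $i$ holds the $i$th vertex of an ordered clique and the total weight of the first $i$ positions. Adjacency, the updates of the partial sums, and the final sum $S$ are all constraints on at most two variables. If a $k$-clique exists, then with probability at least $1/2$, some $S$ gives exactly one solution.

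Choose $\ell=O(k+\log g)$, with $\ell\ge k$, so that the values can be encoded in $\mathbb F^\ell$. Forbid unused encodings, and add variables fixed to zero until there are $\ell$ variables. Treat unary constraints as constraints on pairs. With $e_i$ the standard basis of $\mathbb F^\ell$, let $\mathcal B$ consist of

- all pairs whose first member is $(0,\alpha)$ with $\alpha\ne0$;
- all pairs $\big((e_i,\alpha),(e_j,\alpha')\big)$ such that the values $\alpha,\alpha'$ violate a constraint on variables $i,j$.

An $\ell$-dimensional subspace avoids the first kind exactly when it has the form $\{(a,aM):a\in\mathbb F^\ell\}$. It also avoids the second kind exactly when the rows of $M$ solve the system. A unique solution therefore gives a unique valid subspace $W_*$. We assume this case from now on.

*Step 3: The sensing matrix.* Write $v=(P,\alpha)$ with $P,\alpha\in\mathbb F^{3\times\ell}$. The unknown vector consists of $\tau q^2N/2$ copies of $(u,u')$ and $Y=q^2N^2$ further entries $y(j,t,P,Q)$, where $j,t\in\mathbb F$ and $P,Q\in\mathbb F^{3\times\ell}$.

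The system $Ax=b$ consists of (14), the equality of the copies, and
$$\sum_\alpha u(P,\alpha)=1,\qquad y(j,t,P,Q)=\sum_\alpha u(P,\alpha)\,\zeta\big(j,\ t+\operatorname{tr}\alpha Q^T\big).\tag{23}$$
We delete redundant equations. The system is rational and can be constructed in time $2^{O(\ell)}$, which is polynomial in $g$ and $2^k$.

For each $P$, exactly one $\alpha$ satisfies $u_*(P,\alpha)=1$. Hence the indicators belonging to $W_*$ extend to a solution $\tilde x$. The copies contribute $\tau Y$ ones, and the $Y$ remaining entries have exactly the empirical law of $X$. Therefore
$$s=(p_0+\tau)Y,\qquad d(\nu_{\tilde x},\nu)\le\eta .$$
If $X\in\{0,1\}$, all entries of $\tilde x$ lie in $\{0,1\}$.

*Step 4: The spherical section constant.* Let $h\ne0$ be a null vector, with components $u,u',y$. Its sums $\sum_\alpha u(P,\alpha)$ vanish. Hence $y=\mathcal Yu$, where $\mathcal Y$ is the linear map in (23) with $\zeta$ replaced by $\zeta-\bar\zeta$.

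For uniform $(t,Q)$, the values $t+\operatorname{tr}\alpha Q^T$ are uniform and pairwise independent as $\alpha$ varies. Thus every function $\varphi$ on $\Omega$ satisfies
$$\|\mathcal Y\varphi\|^2/Y=a_2\|\varphi\|^2/N.\tag{24}$$
Also, $\mathcal Yu_*$ has the empirical law of $X-Z$, so $\|\mathcal Yu_*\|_1=a_1Y$.

Take $c$ and $L$ from Lemma 3. Apply (24) and Cauchy–Schwarz to $u-cu_*$, and add the contribution of the copies. By (22),
$$\frac{\|h\|_1}Y\ge|c|a_1-\sqrt{a_2}\,\epsilon L+\frac{\tau L}2\ge a_1(|c|+\epsilon L).$$
Since $\|u'\|=\|u\|$, equation (24) also gives
$$\frac{\|h\|^2}Y=(a_2+\tau)\frac{\|u\|^2}N\le(a_2+\tau)(|c|+\epsilon L)^2 .$$
It follows that
$$\Delta(A)\ge\frac{Ya_1^2}{a_2+\tau}\ge Ds .$$

*Step 5: Conclusion.* The instance satisfies the promise of $\operatorname{Rec}(\nu,\eta,D)$, and $\tilde x$ reveals $W_*$ and hence a clique. Run a supposed polynomial-time recovery algorithm for every target $S$, cutting it off at its time bound. Accept only when its output yields a verified $k$-clique.

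This procedure never accepts a graph without a $k$-clique. It accepts a graph with one with probability at least $1/3$. Repetition gives an algorithm that contradicts Hypothesis 1. ∎
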